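\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Minimax Analysis of Nearest Subspace Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest subspace classifier (NSS) keeps the principal affine subspace of each class. It ignores the position of the class along that subspace, the rest of its covariance, and its tails. This paper asks how large the resulting error can be. For two elliptical classes with given principal subspaces and a given lower bound on the eigenvalue ratio at the cut, the worst limiting risk of NSS is found exactly, and it equals the worst Bayes risk. Thus NSS is exactly minimax. The proof rests on a sharp inequality, which also shows that the principal subspace of an elliptical law is closer than any competing subspace to at least half of the mass. Conversely, every non-elliptical density with finite variance has two affine images on which NSS does worse than a coin toss.

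\medskip
\noindent{\bf Keywords:} Nearest Subspace, Classification, Minimax Risk, Elliptical Distributions, Principal Angles
\end{abstract}

\section{Introduction}
A classifier is a map $f:\R^D\to\{1,\dots,K\}$ used to predict a label $Y$ from an observation $X$. Its risk is $R(f)=\bbP[f(X)\neq Y]$, and the least possible risk is the Bayes risk $R^*$. Simple classifiers retain only a summary of each class, so they attain $R^*$ only in special models. To rely on one of them, we need to know what it guarantees outside those models.

The nearest subspace classifier (NSS), which goes back to CLAFIC~\cite{Watanabe,Oja}, summarizes a class by its $d$-dimensional principal subspace. Wang~\cite{Wang} studied its consistency for classes that are uniform on a disc in a subspace and have isotropic Gaussian noise across it. The experiments in that paper also apply NSS to Gaussian classes with unequal means and anisotropic covariances, and its conclusion observes that the subspaces are chosen to fit the classes and not to separate them.

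This leads to our question: {\it what does a least squares fit guarantee about classification?} The fit makes a class closer to its own subspace in mean square. The risk depends instead on how often it is closer. Even for two Gaussian classes it is not evident that NSS, with unlimited data, is right half of the time.

The closest earlier results concern linear subspaces in white Gaussian noise. Huang, Qiu and Calderbank~\cite{HQC} bound the Bayes risk of centered Gaussian classes in terms of principal angles. They also bound the risk of NSS in the limit of small noise, by a normal approximation that allows general coefficients within the subspaces. Sokoli\'c, Renna, Calderbank and Rodrigues~\cite{Sokolic} give conditions under which a mismatched Gaussian classifier has vanishing error in that limit. When the covariances have just two eigenvalues, the exact error is classical in noncoherent communication; see Hochwald and Marzetta~\cite{HM} for the complex case. For elliptical laws, Boente, Salibi\'an-Barrera and Tyler~\cite{BST} show that the distance to the principal subspace is stochastically smallest. This compares the laws of two distances separately, whereas NSS compares them at the same point.

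In this paper, we determine the worst case exactly. The subspaces are affine, the noise has arbitrary covariance, the tails are arbitrary within the elliptical family, and the noise need not be small. Under a lower bound on the eigenvalue ratio at the cut, the worst limiting risk of NSS on two classes coincides with the worst Bayes risk. In the terminology of robust testing (see~\cite{FZP}), the Gaussian pair with two eigenvalues is least favorable for the error probability. We also prove that the guarantee of beating a coin toss characterizes elliptical laws. To our knowledge, these questions have not been considered before, even for Gaussian classes. Section~\ref{sec:main} states the results, Sections~\ref{sec:proof} and~\ref{sec:proof2} prove them, and Section~\ref{sec:examples} gives examples.

\section{The NSS Algorithm and its Minimax Property\label{sec:main}}
Throughout, $1\le d<D$, and a {\it subspace} is an affine subspace of $\R^D$ of dimension $d$ unless stated otherwise. Distances are Euclidean, and all class priors $\pi_k=\bbP[Y=k]$ are positive.

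\subsection{The NSS Algorithm}
The input consists of $n$ independent copies of $(X,Y)$. For each class $k$, NSS forms the subspace $\hat L_k$ that passes through the sample mean and is spanned by the $d$ leading eigenvectors of the sample covariance. It returns
\[
\hat f_n(x)=\argmin_k\,\dist(x,\hat L_k).
\]
We study this rule on the following classes.

\begin{mydef}[Elliptical law]
A random vector $Z$ is spherical if its law is invariant under orthogonal maps and $\bbP[Z=0]=0$. A vector $X$ is elliptical if $X=u+\Sigma^{1/2}Z$ with $Z$ spherical and $\Sigma$ positive definite. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Sigma$. A principal subspace of $X$ passes through $u$ and is spanned by eigenvectors for $\lambda_1,\dots,\lambda_d$. The eigenvalue ratio of $X$ is $\lambda_d/\lambda_{d+1}$.
\end{mydef}

Examples are Gaussian laws, multivariate $t$ laws and uniform laws on solid ellipsoids. If second moments exist, then $u$ is the mean and $\Sigma$ is proportional to the covariance. For a non-elliptical law, we define the principal subspace and the eigenvalue ratio through the mean and covariance.

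\subsection{The Main Theorems}
Let $\theta_1,\dots,\theta_d$ be the principal angles between the directions of two subspaces $L$ and $L'$. For $\rho\ge1$, define
\begin{equation}\label{eq:E}
\cE_\rho(L,L')=\frac1\pi\int_0^{\pi/2}\prod_{i=1}^d\left(1+\frac{(\rho-1)^2}{4\rho}\,\frac{\sin^2\theta_i}{\sin^2t}\right)^{-1/2}dt .
\end{equation}
This number is at most $1/2$ and is nonincreasing in each angle.

\begin{thm}\label{thm:ineq}
Let $X$ be elliptical, with a principal subspace $L$ and eigenvalue ratio at least $\rho\ge1$. For every subspace $L'\ne L$,
\[
\bbP[\dist(X,L')\le\dist(X,L)]\le\cE_\rho(L,L').
\]
Equality holds if $u\in L'$ and $\lambda_1=\lambda_d=\rho\lambda_{d+1}=\rho\lambda_D$. If $\rho>1$, the probability is strictly less than $1/2$.
\end{thm}

No density, unimodality or moment is assumed. The case $\rho=1$ says that if each point votes for the nearer of two subspaces, a principal subspace never loses. In other words, it is closest in the sense of Pitman~\cite{Pitman}. If $\lambda_d>\lambda_{d+1}$, it is the only subspace with this property.

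For subspaces $L_1\ne L_2$ and $\rho>1$, let $\cP(L_1,L_2,\rho)$ be the set of two-class distributions in which class $k$ is elliptical, has finite second moments, has principal subspace $L_k$, and has eigenvalue ratio at least $\rho$. The priors, centers, covariances and radial laws are otherwise free, and they may differ between the classes.

\begin{thm}\label{thm:minimax}
For every distribution in $\cP=\cP(L_1,L_2,\rho)$, the risk $R(\hat f_n)$ converges almost surely to a constant $R_\infty<1/2$. Moreover,
\[
\sup_{\cP}R_\infty\;=\;\sup_{\cP}R^*\;=\;\cE_\rho(L_1,L_2).
\]
The same holds if $\cP$ is restricted to Gaussian classes with equal priors. If $L_1$ and $L_2$ intersect, the suprema are attained, and $x\mapsto\argmin_k\dist(x,L_k)$ is the only classifier, up to Lebesgue null sets, whose risk is at most $\cE_\rho(L_1,L_2)$ throughout $\cP$.
\end{thm}

Every learning rule has risk at least $R^*$. Hence none has a smaller worst limiting risk than NSS, even if it is told the distribution. NSS achieves this for all $L_1$, $L_2$ and $\rho$ at once. The next theorem shows that ellipticity is necessary even for the bound $1/2$.

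\begin{thm}\label{thm:converse}
Let $X_0$ have a density on $\R^D$ and finite second moments, and suppose that $X_0$ is not elliptical. For every $1\le d<D$, there are two invertible affine images of $X_0$ with the following properties. They are congruent, their eigenvalue ratios exceed $1$, and their principal subspaces are distinct. If they are taken as the two classes, then $\lim_n R(\hat f_n)>1/2$ almost surely, for any priors.
\end{thm}

\subsection{Discussions}
\paragraph{Size of the bound.} Replacing $\sin t$ by $1$ in~\eqref{eq:E} gives
\[
\cE_\rho\le\frac12\prod_{i=1}^d\Big(1+\frac{(\rho-1)^2}{4\rho}\sin^2\theta_i\Big)^{-1/2}.
\]
If the nonzero angles are $\theta_1,\dots,\theta_r$, then as $\rho\to\infty$,
\[
\cE_\rho\sim\frac{\Gamma(\frac{r+1}2)}{2\sqrt\pi\,\Gamma(\frac r2+1)}\Big(\frac4\rho\Big)^{r/2}\prod_{i=1}^r\frac1{\sin\theta_i}.
\]
The exponent $r/2$ and the product of sines appear in~\cite[Theorem~1]{HQC}, in an upper bound for the Bayes rule under white Gaussian noise. Theorem~\ref{thm:minimax} gives them, with the best constant, for a rule that uses only the subspaces and for all elliptical classes.

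\paragraph{Idea of the proof.} The difference of the squared distances is an indefinite quadratic polynomial, and the noise covariance need not be aligned with the principal angles. After a normalization, its quadratic part has the form $\|z\|^2-\|Wz\|^2$. Transposing $W$ preserves the eigenvalues of this form and makes it affine in the noise variable. The center moves under this operation, and we show that each of its coordinates moves in the direction that increases the error. For unimodal densities this last step follows from Anderson's inequality~\cite{Anderson}. For general spherical laws we use the planes contained in the decision boundary.

\section{Proof of Theorem~\ref{thm:ineq}\label{sec:proof}}
\subsection{Notations}
We use three elementary facts about a spherical vector $Z\in\R^N$.
\begin{enumerate}
\item[(S1)] The direction $Z/\|Z\|$ is uniform and independent of $\|Z\|$. So a cone with vertex $0$ has the same probability as under the standard Gaussian law.
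\item[(S2)] Any group of coordinates of $Z$ is spherical, and its conditional law given the other coordinates is orthogonally invariant.
\item[(S3)] Let $N\ge2$, and let $Q$ be a nonzero polynomial of degree at most two whose quadratic part is not definite. Then $\bbP[Q(Z)=0]=0$.
\end{enumerate}
For (S3), a polynomial of degree at most two that vanishes on a sphere $\|z\|=R$ is a multiple of $\|z\|^2-R^2$. Thus $Q$ is a nonzero analytic function on each such sphere, and its zeros there form a null set.

The quadratic part of $\dist(x,L')^2-\dist(x,L)^2$ is a difference of two projections of equal rank. It has trace zero, so it is not definite. By (S3), ties have probability zero, and it suffices to bound the probability of a strict inequality.

We next normalize the problem. Put $q=D-d$ and
\[
\kappa=\rho^{-1/2},\qquad c=\frac{1-\kappa^2}{2\kappa}=\frac{\rho-1}{2\sqrt\rho}.
\]
Choose coordinates with $u=0$ and $L=\R^d\times\{0\}$. Absorbing a scalar into $Z$, we have $\Sigma^{1/2}=\diag(G,A)$ with $G\succeq I_d$ and $\|A\|\le\kappa$.

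We may assume that $G=I_d$. Indeed, let $\bar G=\diag(G,I_q)$. Then
\[
\dist(X,L)=\dist(\bar G^{-1}X,L),\qquad \dist(X,L')\ge\dist(\bar G^{-1}X,\bar G^{-1}L').
\]
So replacing $(X,L')$ by $(\bar G^{-1}X,\bar G^{-1}L')$ does not decrease the probability in the theorem. The numbers $\sin^2\theta_i$ are the Courant--Fischer values of $\|y\|^2/(\|x\|^2+\|y\|^2)$ as $(x,y)$ ranges over the direction of $L'$. Applying $\bar G^{-1}$ does not decrease this quotient. Hence no angle decreases, and $\cE_\rho$ does not increase.

Let $\theta_1,\dots,\theta_r$ be the nonzero angles, so that $r\le\min(d,q)$. Using principal vectors, choose orthonormal bases $(e_i)$ of $L$ and $(e'_i)$ of $L^\perp$ such that the direction of $L'$ is spanned by $\cos\theta_i\,e_i+\sin\theta_i\,e'_i$ for $i\le r$ and by $e_i$ for $i>r$. Let $S$ be the $q\times r$ matrix with diagonal entries $\sin\theta_i$ and zeros elsewhere. Put
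\[
C_0=\diag(\cos\theta_1,\dots,\cos\theta_r),\qquad C=\diag(C_0,I_{q-r}).
\]
The coordinates along $e_{r+1},\dots,e_d$ affect neither distance. We discard them and write $Z=(g,h)\in\R^r\times\R^q$. For some $b\in\R^q$, the difference $\dist(X,L')^2-\dist(X,L)^2$ then equals
\begin{equation}\label{eq:Delta}
\Delta(g,h)=\|Sg+b-CAh\|^2-\|Ah\|^2 ,
\end{equation}
where $A$ is symmetric and positive definite with $\|A\|\le\kappa$.

Finally, Craig's formula~\cite{Craig} states that the standard normal tail at $x\ge0$ is $\pi^{-1}\int_0^{\pi/2}\exp(-x^2/(2\sin^2t))\,dt$. Taking $x=c\|Sg\|$, averaging over a standard Gaussian $g$ and using (S1), we obtain
\begin{equation}\label{eq:cone}
\cE_\rho(L,L')=\bbP\big[h_1>c\|Sg\|\big]
\end{equation}
for every spherical $(g,h)$.

\subsection{Proof of Theorem~\ref{thm:ineq}}
We begin with two lemmas on shifts of a spherical vector.

\begin{lemma}\label{lem:arc}
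Let $(s,t)$ be uniform on a circle centered at the origin. For all real $a,\tau,\beta$,
\[
\bbP\Big[t>\sqrt{(as+\tau)^2+\beta^2}\Big]\le\bbP\Big[t>\sqrt{a^2s^2+\beta^2}\Big].
\]
\end{lemma}
\begin{proof}
By scaling, let $(s,t)=(\sin\psi,\cos\psi)$. Both events require $|\psi|<\pi/2$, and the second is an interval $|\psi|<\delta_0$, possibly empty. Suppose that $\psi+\delta$ and $\psi-\delta$ both belong to the first event. Apply the triangle inequality to the difference of the vectors $(a\sin(\psi+\delta)+\tau,\beta)$ and $(a\sin(\psi-\delta)+\tau,-\beta)$. It gives
\[
\sqrt{a^2\cos^2\psi\,\sin^2\delta+\beta^2}<\cos\psi\cos\delta .
\]
Dividing by $\cos\psi\in(0,1]$ shows that $|\delta|<\delta_0$. So the first event has diameter at most $2\delta_0$.
\end{proof}

\begin{lemma}\label{lem:planes}
Let $Q(x)=\mu x_1^2+Q_1(x_2,\dots,x_N)$ be a quadratic polynomial with $\mu\ne0$. Assume one of the following.
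\begin{enumerate}
\item[(a)] In some orthonormal coordinates $(g,h)\in\R^r\times\R^q$ with $q\ge3$, we have $Q=a(g)+\ip{v(g)}{h}$, where $v$ is an affine map of rank at least two.
\item[(b)] $N=4$ and $Q$ is a homogeneous form of signature $(2,2)$.
\end{enumerate}
Let $Z\in\R^N$ be spherical. Then $p(m)=\bbP[Q(Z+m)<0]$ is even in $m_1$. It is nonincreasing in $|m_1|$ if $\mu>0$, and nondecreasing in $|m_1|$ if $\mu<0$.
\end{lemma}
\begin{proof}
Evenness follows by reflecting $Z_1$. By (S3) and weak approximation, we may assume that $Z$ has a smooth compactly supported density $\varphi(\|z\|^2)$. The surface $\{Q=0\}$ is smooth outside a set of codimension at least two in $\R^N$. Let $\nu=\delta(Q)\,dx$ denote its surface measure divided by $\|\nabla Q\|$. The divergence theorem gives
\[
\frac{\partial p}{\partial m_1}=-2\mu J(m),\qquad J(m)=\int x_1\,\varphi(\|x-m\|^2)\,d\nu(x).
\]
We must show that $J(m)\ge0$ when $m_1\ge0$.

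The measure $\nu$ is locally finite and is a positive mixture of Lebesgue measures on affine planes of dimension two. In case (a), the set $\{v(g)=0\}$ has codimension at least two and is negligible. Hence $\nu$ is the mixture, with weight $\|v(g)\|^{-1}dg$, of the Lebesgue measures on the sets $\{g\}\times\{h:Q(g,h)=0\}$. These are affine spaces of dimension $q-1\ge2$, which we slice into parallel planes.

In case (b), a linear change of variables turns $Q$ into $\det(y,y')$ with $y,y'\in\R^2$. Write
\[
y=\lambda(\cos\alpha,\sin\alpha),\qquad y'=s(\cos\alpha,\sin\alpha)+t(-\sin\alpha,\cos\alpha),
\]
with $\alpha\in[0,\pi)$ and $\lambda,s,t\in\R$. Then $Q=\lambda t$, and the volume element is a constant times $|\lambda|\,d\alpha\,d\lambda\,ds\,dt$. The set $\{y=0\}$ is negligible, so $\nu$ is a constant times $d\alpha\,d\lambda\,ds$ on $\{t=0\}$. For fixed $\alpha$ this is Lebesgue measure on a plane, up to a positive factor.

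Let $\bar m=(-m_1,m_2,\dots,m_N)$. Since $\nu$ is invariant under $x_1\mapsto-x_1$, we have $2J(m)=J(m)-J(\bar m)$. It therefore suffices to prove, for every affine plane $\Pi$, that
\begin{equation}\label{eq:plane}
\int_\Pi x_1\big[\varphi(\|x-m\|^2)-\varphi(\|x-\bar m\|^2)\big]\,dx\ge0 .
\end{equation}
Let $w$ and $\bar w$ be the first coordinates of the orthogonal projections of $m$ and $\bar m$ onto $\Pi$. Polar coordinates around these projections show that the integral equals $wF-\bar w\bar F$, where
\[
F=\pi\int_{\dist(m,\Pi)^2}^\infty\varphi(s)\,ds,\qquad \bar F=\pi\int_{\dist(\bar m,\Pi)^2}^\infty\varphi(s)\,ds .
\]
The linear part of the projection is positive semidefinite, so $w\ge\bar w$. The function $\dist(x,\Pi)^2$ is quadratic, and its derivative in $x_1$ at $(m+\bar m)/2$ is $-(w+\bar w)$. Therefore
\[
\dist(\bar m,\Pi)^2-\dist(m,\Pi)^2=2m_1(w+\bar w),
\]
which implies $(w+\bar w)(F-\bar F)\ge0$. Now~\eqref{eq:plane} follows from
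\[
2(wF-\bar w\bar F)=(w-\bar w)(F+\bar F)+(w+\bar w)(F-\bar F). \qedhere
\]
\end{proof}

The next lemma is the main comparison. It replaces~\eqref{eq:Delta} by
\[
\tilde\Delta(g,h)=\|\zeta\|^2-\|A\zeta\|^2-2\ip{A\zeta}{h},\qquad \zeta=Sg+Cb,
\]
which is affine in $h$.

\begin{lemma}\label{lem:transpose}
If $r\ge2$, then $\bbP[\Delta(Z)<0]\le\bbP[\tilde\Delta(Z)<0]$. If $r\ge1$ and $b=0$, then $\Delta(Z)$ and $\tilde\Delta(Z)$ have the same law.
\end{lemma}
\begin{proof}
Put
\[
W=\begin{pmatrix}C_0&S^TA\\0&I_q\end{pmatrix},\qquad \ell=\begin{pmatrix}S^Tb\\-ACb\end{pmatrix}.
\]
We have $C_0^2+S^TS=I_r$, $C^2+SS^T=I_q$ and $CS=SC_0$. Expanding with these identities gives, for $z=(g,h)$,
\begin{align*}
\Delta(z)&=\|z\|^2-\|Wz\|^2+2\ip{\ell}{z}+\|b\|^2,\\
\tilde\Delta(z)&=\|z\|^2-\|W^Tz\|^2+2\ip{W\ell}{z}+\|b\|^2-\|\ell\|^2 .
\end{align*}
Take a singular value decomposition $W=U\Lambda V^T$ with $\Lambda=\diag(\sigma_i)$. Put $\mu_i=1-\sigma_i^2$ and $l=V^T\ell$. Then
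\begin{align*}
\Delta(Vx)&=\sum_i(\mu_ix_i^2+2l_ix_i)+\|b\|^2,\\
\tilde\Delta(Ux)&=\sum_i(\mu_ix_i^2+2\sigma_il_ix_i-l_i^2)+\|b\|^2 .
\end{align*}
If $b=0$, these polynomials coincide, which proves the second assertion.

For the first assertion, put $m_i=l_i/\mu_i$ if $\mu_i\ne0$, and $m_i=0$ otherwise. Define
\[
Q(x)=\sum_{\mu_i\neq0}\Big(\mu_ix_i^2-\frac{l_i^2}{\mu_i}\Big)+2\sum_{\mu_i=0}l_ix_i+\|b\|^2 .
\]
Completing the squares and using $\sigma_i^2+\mu_i=1$, we find
\begin{equation}\label{eq:shift}
\Delta(Vx)=Q(x+m),\qquad \tilde\Delta(Ux)=Q(x+\Lambda m)-\sum_{\mu_i=0}l_i^2 .
\end{equation}

We check that Lemma~\ref{lem:planes} applies to $Q$. In the coordinates $(g,h)=Ux$, the quadratic part of $Q$ is
\[
\|Sg\|^2-\|ASg\|^2-2\ip{ASg}{h},
\]
and $AS$ has rank $r\ge2$. If $q\ge3$, this is case (a). Otherwise $r=q=2$. The displayed form is then nondegenerate and vanishes on $\{g=0\}$, so its signature is $(2,2)$. Moreover, $\Delta$ and its gradient vanish at $(-S^{-1}b,0)$. The critical value $Q(0)$ is therefore zero, and this is case (b).

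Now change $m_i$ to $\sigma_im_i$, one coordinate at a time. This decreases $|m_i|$ when $\mu_i>0$ and increases it when $\mu_i<0$. By Lemma~\ref{lem:planes},
\[
\bbP[Q(Z+m)<0]\le\bbP[Q(Z+\Lambda m)<0].
\]
Since $UZ$ and $VZ$ have the law of $Z$, the assertion follows from~\eqref{eq:shift}.
\end{proof}

When there is only one nonzero angle, the decision boundary need not contain planes. An example is the boundary between two skew lines in $\R^3$. We treat this case directly.

\begin{lemma}\label{lem:one}
If $r=1$, then $\bbP[\Delta(Z)<0]\le\cE_\rho(L,L')$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_1$, and put
\[
\chi_0=\arctan\big(\kappa\cot\tfrac\theta2\big),\qquad \gamma_0=\arctan\big(\kappa\tan\tfrac\theta2\big).
\]
The addition formula gives $\cot(\chi_0+\gamma_0)=c\sin\theta$. Hence $\cE_\rho=(\chi_0+\gamma_0)/\pi$ by~\eqref{eq:cone}.

Let $y=Ah$. After an orthogonal change of the variable $h$, we have $y_1=vh_1$ with $0<v\le\kappa$, and still $\|y\|\le\kappa\|h\|$. Then
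\begin{align*}
\Delta={}&\big(g\sin\theta+b_1+(1-\cos\theta)vh_1\big)\big(g\sin\theta+b_1-(1+\cos\theta)vh_1\big)\\
&+\sum_{j\ge2}(b_j^2-2b_jy_j).
\end{align*}
Put $\gamma=\arctan(v\tan\frac\theta2)\le\gamma_0$ and $\bn=(\cos\gamma,\sin\gamma,0,\dots,0)$. The first factor above depends only on $\ip{z}{\bn}$. So for $\xi\perp\bn$ we can write
\[
\Delta(s\bn+\xi)=a(s)-\ip{w(s)}{\xi},\qquad w(s)\perp\bn .
\]
By (S2), $\bbP[\Delta(Z)<0]=\bbP[a(s)<\|w(s)\|\,t]$, where $(s,t)$ is a spherical pair. Condition on its radius $R$, and let
\[
E=\{\psi\in(-\pi,\pi]:\ a(R\sin\psi)<\|w(R\sin\psi)\|\,R\cos\psi\}.
\]
It suffices to show that $E$ has diameter at most $2(\chi_0+\gamma)$.

For $z=(g,h)$ of norm $R$, let $\chi(z)=\arcsin(g/R)$ be its latitude. Put
\[
T=\{\chi(z):\|z\|=R,\ \Delta(z)<0\}.
\]
By~\eqref{eq:Delta}, $\Delta(z)<0$ implies $|g\sin\theta+b_1-y_1\cos\theta|<\|y\|$. It follows that
\[
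|g+b_1/\sin\theta|<\|h\|\tan\chi_0 .
\]
Thus any $\chi,\chi'\in T$ satisfy $|\sin\chi-\sin\chi'|<(\cos\chi+\cos\chi')\tan\chi_0$, which means $|\chi-\chi'|<2\chi_0$. It remains to show that each $\psi\in E$ lies within $\gamma$ of a point of $T$. Put $s=R\sin\psi$.

Suppose that $|\psi|\le\pi/2$. Choose a unit vector $\omega\perp\bn$ with $w(s)=\|w(s)\|\omega$. The point $z=s\bn+(R\cos\psi)\,\omega$ has norm $R$ and satisfies $\Delta(z)<0$. Its angle with $\bn$ is $\pi/2-\psi$, and the angle between $\bn$ and the positive $g$-axis is $\gamma$. The triangle inequality for angles gives $|\chi(z)-\psi|\le\gamma$.

Suppose that $\psi>\pi/2$. Then $\Delta(s\bn+\xi)<0$ for all $\xi\perp\bn$ with $\|\xi\|\le R|\cos\psi|$. On the $g$-axis we have $\Delta\ge0$, and this axis contains a point $s\bn+\xi$ with $\|\xi\|=s\tan\gamma$. Hence $|\cos\psi|<\sin\psi\tan\gamma$, that is, $\psi<\pi/2+\gamma$. The point
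\[
z=R\big(\sin(\psi-\gamma),\cos(\psi-\gamma),0,\dots,0\big)
\]
has norm $R$ and $\ip{z}{\bn}=s$. So $\Delta(z)<0$, and $\chi(z)=\psi-\gamma$. The case $\psi<-\pi/2$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
If $r=0$, then $b\ne0$ and $\{\Delta<0\}=\{2\ip{Ab}{h}>\|b\|^2\}$. A coordinate of a spherical vector in dimension $D\ge2$ is symmetric and gives positive mass to every interval around zero. So this event has probability less than $1/2=\cE_\rho$. The case $r=1$ is Lemma~\ref{lem:one}.

Let $r\ge2$. If $\tilde\Delta<0$, then $\zeta\ne0$ and, because $\|A\zeta\|\le\kappa\|\zeta\|$,
\begin{equation}\label{eq:half}
\frac{\ip{A\zeta}{h}}{\|A\zeta\|}>\frac{\|\zeta\|^2-\|A\zeta\|^2}{2\|A\zeta\|}\ge c\|\zeta\| .
\end{equation}
Given $g$, the left side has the law of $h_1$, by (S2). Dropping the last $q-r$ coordinates of $\zeta$ shows that $\|\zeta\|\ge\|S(g+g^0)\|$, where $g^0_i=b_i\cot\theta_i$. Lemma~\ref{lem:transpose} now gives
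\[
\bbP[\Delta(Z)<0]\le\bbP\big[h_1>c\|S(g+g^0)\|\big].
\]
Condition on $g_i^2+h_1^2$ and on all coordinates other than $g_i$ and $h_1$. Lemma~\ref{lem:arc} shows that setting $g_i^0=0$ does not decrease the right side. Doing so for $i=1,\dots,r$ leads to~\eqref{eq:cone} and proves the inequality. If $\rho>1$ and $r\ge1$, then $\cE_\rho<1/2$. Together with the case $r=0$, this proves the strict bound.

Under the conditions for equality, we have $G=I_d$, $A=\kappa I_q$, $b=0$ and $r\ge1$. Then $\Delta(Z)$ and $\tilde\Delta(Z)$ have the same law, and the second inequality in~\eqref{eq:half} is an equality. Hence $\bbP[\Delta(Z)<0]=\bbP[h_1>c\|Sg\|]=\cE_\rho$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:converse}\label{sec:proof2}}
We first record the standard passage from the sample rule to its limit.

\begin{lemma}\label{lem:limit}
Suppose that each class has finite second moments and eigenvalue ratio greater than $1$. Let $L_k$ be the principal subspaces and $f_\infty(x)=\argmin_k\dist(x,L_k)$. If ties have probability zero, then $R(\hat f_n)\to R(f_\infty)$ almost surely.
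\end{lemma}
\begin{proof}
Almost surely, all sample means and covariances converge. Since $\lambda_d>\lambda_{d+1}$, the leading spectral projections converge as well. On this event, $\hat f_n(x)\to f_\infty(x)$ at every $x$ without a tie. Dominated convergence finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
Ties have probability zero by (S3), so Lemma~\ref{lem:limit} gives convergence to $R_\infty=R(f_\infty)$. Applying Theorem~\ref{thm:ineq} to each class, we get
\[
R^*\le R_\infty\le\cE_\rho(L_1,L_2),\qquad R_\infty<1/2 .
\]
It remains to bound $\sup R^*$ from below.

Let $V_k$ be the direction of $L_k$, let $P_k$ be the projection onto $V_k$, and put $\Sigma_k=I+(\rho-1)P_k$. Up to a constant that does not depend on $k$, the density of $N(0,\Sigma_k)$ is
\[
\exp\Big(-\frac{\|x\|^2}{2\rho}-\frac{\rho-1}{2\rho}\dist(x,V_k)^2\Big).
\]
Give these two laws equal priors. If $V_1\ne V_2$, the Bayes rule chooses the nearer $V_k$, and it is unique up to null sets. Its risk is $\cE_\rho(L_1,L_2)$ by the equality case of Theorem~\ref{thm:ineq}. If $V_1=V_2$, the Bayes risk is $1/2$, which again equals $\cE_\rho(L_1,L_2)$.

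Now fix $u_k\in L_k$. The pair $N(u_k,\tau^2\Sigma_k)$ belongs to $\cP$ and has the same Bayes risk as the pair $N(u_k/\tau,\Sigma_k)$. As $\tau\to\infty$, the latter laws converge in total variation to $N(0,\Sigma_k)$. So the Bayes risk tends to $\cE_\rho(L_1,L_2)$.

If the subspaces intersect, take $u_1=u_2\in L_1\cap L_2$. The value is then attained. Any classifier with risk at most $\cE_\rho(L_1,L_2)$ on this pair is its Bayes rule, and hence equals $f_\infty$ almost everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}
Eaton~\cite{Eaton} characterized spherical laws by the conditional means of orthogonal projections. We need an analogue for conditional medians. Its proof uses circular harmonics, as in Cormack's inversion of the Radon transform~\cite{Cormack}.

\begin{lemma}\label{lem:median}
Let $X$ have a density on $\R^D$, $D\ge2$. Suppose that
\[
\bbE\big[\sign(\ip Xa-t)\,\sign\ip Xv\big]=0
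\]
for all orthonormal $a,v$ and all $t\in\R$. Then $X$ is spherical.
\end{lemma}
\begin{proof}
Letting $t\to\infty$ gives $\bbE\sign\ip Xv=0$. The signed measure $B\mapsto\bbE[\mathbf 1_B(\ip Xa)\sign\ip Xv]$ then vanishes on all half-lines, so it is zero.

Fix a linear plane, and let $(R,\vartheta)$ be the polar coordinates of the projection of $X$ onto it. For every angle $\omega$ and every bounded Borel function $\varphi$, we have
\[
\bbE\big[\varphi(R\cos(\vartheta-\omega))\,\sign\sin(\vartheta-\omega)\big]=0 .
\]
Take $\varphi(x)=x^{i\tau}$ for $x>0$ and $\varphi(x)=0$ otherwise, where $\tau\in\R$. Multiply by $e^{ij\omega}$ for an integer $j\ge1$, and integrate over $\omega$. This yields
\[
\bbE\big[e^{ij\vartheta}R^{i\tau}\big]\int_0^{\pi/2}(\cos\gamma)^{i\tau}\sin(j\gamma)\,d\gamma=0 .
\]
Write $\sin(j\gamma)=U_{j-1}(\cos\gamma)\sin\gamma$, where $U_{j-1}$ is a Chebyshev polynomial. The integral becomes $\int_0^1x^{i\tau}U_{j-1}(x)\,dx$. This is a nonzero rational function of $\tau$, so it has finitely many zeros. By continuity and conjugation, $\bbE[e^{ij\vartheta}R^{i\tau}]=0$ for all $\tau$ and all $j\ne0$.

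Fourier uniqueness for $(\vartheta,\log R)$ shows that $\vartheta$ is uniform and independent of $R$. Since the plane was arbitrary, $\ip Xa$ has the same law for all unit vectors $a$. So the characteristic function of $X$ is radial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
After an affine map, $X_0$ has mean zero and identity covariance. It is not spherical. By Lemma~\ref{lem:median}, after changing the sign of $v$ if necessary, there are orthonormal $a,v$ and $t\in\R$ such that
\[
\bbP[xy>0]>1/2,\qquad\text{where } x=\ip{X_0}a-t,\quad y=\ip{X_0}v .
\]
Choose a $d$-dimensional linear subspace $L$ that contains $a$ and is orthogonal to $v$. Rotate it by an angle $\varepsilon>0$ in the $(a,v)$-plane, about the point $ta$, to obtain $L'$. Then
\[
\dist(X_0,L')^2-\dist(X_0,L)^2=(y\cos\varepsilon-x\sin\varepsilon)^2-y^2 .
\]
Divided by $\varepsilon$, this tends to $-2xy$ as $\varepsilon\to0$. By Fatou's lemma, we can fix a small $\varepsilon$ for which $X_0$ is strictly closer to $L'$ than to $L$ with probability greater than $1/2$.

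Let $P$ be the projection onto $L$ and $X_1=(I+\eta P)X_0$. For small $\eta>0$, the same inequality holds for $X_1$, again by Fatou's lemma. The vector $X_1$ has principal subspace $L$ and eigenvalue ratio $(1+\eta)^2>1$.

The reflection in the hyperplane $y\cos(\varepsilon/2)=x\sin(\varepsilon/2)$ exchanges $L$ and $L'$. Let $X_2$ be the image of $X_1$ under it. Then $X_2$ has principal subspace $L'$, and $f_\infty$ misclassifies each class with probability greater than $1/2$. Ties have probability zero because the classes have densities, so Lemma~\ref{lem:limit} applies.
\end{proof}

\section{Examples\label{sec:examples}}
This section evaluates the bound and illustrates its scope. All values come from exact formulas.

\paragraph{Lines and planes.} Put $a=\frac{\rho-1}{2\sqrt\rho}\sin\theta$. For two lines at angle $\theta$, we have $\cE_\rho=\pi^{-1}\arccot a$. For two planes with both angles equal to $\theta$, we have $\cE_\rho=\frac12(1-a/\sqrt{1+a^2})$, which is $1/(1+\rho)$ when the planes are orthogonal. Table~\ref{tab} lists some values. They do not depend on the ambient dimension.

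\begin{table}[htbp!]
\centering
\caption{The worst limiting risk of NSS (\%)}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Subspaces & $\rho=4$ & $\rho=25$ & $\rho=100$\\
\hline
Lines, $\theta=\pi/6$ & 38.6 & 22.1 & 12.2\\
Lines, $\theta=\pi/2$ & 29.5 & 12.6 & 6.3\\
Planes, $\theta=\pi/6$ & 32.4 & 11.6 & 3.6\\
Planes, $\theta=\pi/2$ & 20.0 & 3.8 & 1.0\\
\hline
\end{tabular}
\end{table}

\paragraph{More than two classes.} Consider $K$ elliptical classes with finite second moments, distinct principal subspaces and eigenvalue ratios $\rho_k>1$. Theorem~\ref{thm:ineq} and Lemma~\ref{lem:limit} give
\[
R_\infty\le\sum_k\pi_k\sum_{j\ne k}\cE_{\rho_k}(L_k,L_j).
\]
However, NSS need not beat guessing once $K=3$. Let $d\le D-2$. Take unit vectors $v_1,v_2,v_3\in\R^2$ at mutual angles $2\pi/3$, and unit vectors $w_k\perp v_k$. Let class $k$ be the law of
\[
\big(\sqrt\rho\,\xi_1,\ \varepsilon v_k+\xi_2w_k+\varepsilon^2\xi_3v_k,\ \xi_4\big)\in\R^d\times\R^2\times\R^{D-d-2},
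\]
where the $\xi_i$ are independent standard Gaussians, $\rho>1$ and $0<\varepsilon<1$. Its principal subspace is $\R^d\times\{\varepsilon v_k\}\times\{0\}$. The limiting rule selects the $v_j$ having the largest inner product with the middle block. As $\varepsilon\to0$, this block tends to $\xi_2w_k$, which is orthogonal to $v_k$ and has a positive inner product with another $v_j$. Hence $R_\infty\to1$, however large $\rho$ is.

\paragraph{The disc model.} The proof of the consistency theorem in~\cite{Wang} writes each class density as a function of the distance to its subspace. This omits the indicator of the disc, which can change the Bayes rule. Let $U$ be uniform on $[-M,M]$, let $\xi$ be an independent standard Gaussian, and let $0<\sigma^2<M^2/3$. The classes $(U,\sigma\xi)$ and $(3M+U,1+\sigma\xi)$ have disjoint supports, so $R^*=0$. With $d=1$, however, $R_\infty=\bbP[\xi>1/(2\sigma)]>0$. Consistency in that model therefore needs an additional condition on the positions of the discs. Our proofs do not use that theorem.

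\section{Conclusion}
We determined the worst limiting risk of NSS on two elliptical classes. It depends only on the principal angles and the eigenvalue ratio, and no classifier improves on it. In particular, NSS beats a coin toss whenever the principal subspaces are unique and distinct. Among densities with finite variance, only the elliptical ones have this guarantee for all their affine images.

Two questions remain. Theorem~\ref{thm:minimax} takes the limit in $n$ before the supremum, so it does not give the exact worst risk at a fixed sample size. Also, Theorem~\ref{thm:converse} does not say how far above $1/2$ the risk can go. It would be interesting to find the largest value for log-concave classes.

\end{document}
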